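# The Price of Convexity in Counterfactual Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of global optimization in counterfactual risk minimization (CRM) with softmax policies. Suppose there are $K$ actions and rewards are arbitrary. We give a linear program that competes with every softmax policy within parameter distance $R$ of the logging policy. Its size is $\exp(\tilde O(\min\{RK^{1/4},R^2\}))$ for general features, and $\exp(\tilde O(R))$ when each action has its own weight vector. The construction replaces the Bayesian posterior with a signed one. For $K\le R^2$, we prove that the exponent $RK^{1/4}$ is optimal, up to logarithmic factors, among all kernel representations and among all algorithms that rely on estimates of policy values and their derivatives.

## 1 Introduction

A system that recommends items or places advertisements leaves a log of contexts, actions and rewards. Learning a better policy from this log, known as *counterfactual risk minimization* (CRM) [2], poses two problems. One must estimate the risk of policies that were never deployed, and one must then minimize the estimate.

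The first problem has been studied extensively [1–4], but the resulting guarantees assume that the second can be solved. For softmax policies, the estimate is non-convex. London and Sandler [1] use a Bayesian analysis to motivate a regularizer that keeps the new parameters near those of the logging policy. They also propose a convex upper bound on their objective, whose minimizer need not minimize the risk. Aouali and Sakhi [5] exhibit plateaus and exponentially many local optima, and argue that optimization is the main obstacle in practice.

In this work, we ask what it costs to make CRM convex with no loss in risk. The answer is governed by the quantity that London and Sandler regularize: the distance, $R$, from the logging policy. We construct a linear program of size $e^{O(\kappa)}$ whose solution is within $\epsilon$ of the best softmax policy at that distance. It requires no reward model, overlap assumption or optimization oracle. We then prove lower bounds for kernel representations and for algorithms based on policy evaluation. Ignoring factors polylogarithmic in $KR/\epsilon$, the exponents are as follows.

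| Features | Upper bound | Lower bound |
|---|---|---|
| Per-action, any $K$ | $R$ | $R$, already for $K=2$ |
| Joint, $K\le R^2$ | $RK^{1/4}$ | $RK^{1/4}$ |
| Joint, $K>R^2$ | $\min\{RK^{1/4},R^2\}$ | $R^{3/2}$, and $R^{2-\delta}$ once $K\ge R^{C_\delta}$ |

To our knowledge, these are the first matching bounds for this problem in both $R$ and $K$. The lower bounds hold under uniform logging, where $\tilde O(KR^2)$ examples suffice for exhaustive search. They therefore measure the difficulty of optimization.

The results have two limitations. Our algorithm uses $e^{O(\kappa)}$ examples as well as that much time. Our lower bounds are unconditional, but they apply only to the two classes of methods just named.

## 2 Preliminaries

There are $K\ge2$ actions. A context, $x$, and a reward function, $r(x,\cdot)$, with values in $[0,1]$ are drawn from an unknown distribution. The *risk* of a policy is
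$$\operatorname{Risk}(\pi)=1-\mathbb E\sum_a\pi(a\mid x)\,r(x,a).$$
We observe $n$ i.i.d. examples $(x_i,a_i,p_i,r_i)$. Each action is drawn from a known *logging policy*, $\pi_0$, with full support, and $p_i=\pi_0(a_i\mid x_i)$. We assume no lower bound on the propensities.

Given features $\phi(x,a)\in\mathbb R^d$ of Euclidean norm at most one, let
$$\pi_w(a\mid x)\propto\pi_0(a\mid x)\exp(w\cdot\phi(x,a)),\qquad \mathrm{OPT}=\min_{\|w\|\le R}\operatorname{Risk}(\pi_w),$$
where $R\ge1$. We call arbitrary features *joint*. We call them *per-action* if $\phi(x,a)=e_a\otimes\phi(x)$. In that case $w$ is a matrix, $W$, with rows $w_a$, and $\|w\|$ is its Frobenius norm.

For an accuracy $\epsilon\in(0,1/4]$, define
$$\Lambda=\ln\frac{KR}{\epsilon},\qquad
\kappa=\begin{cases}\min\{RK^{1/4},R^2\}\,\Lambda^2&\text{for joint features,}\\ R\,\Lambda^3&\text{for per-action features.}\end{cases}$$
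Running times count operations on real numbers.

### 2.1 Logging Policy Regularization

If $\pi_0$ is a softmax policy with parameters $\theta_0$, then $\pi_w$ has parameters $\theta_0+w$. The *logging policy regularizer* of [1] is $\lambda\|w\|^2$. Every minimizer of $\operatorname{Risk}(\pi_w)+\lambda\|w\|^2$ has norm at most $\lambda^{-1/2}$, so it is among our comparators when $R\ge\lambda^{-1/2}$. The size of $\theta_0$ plays no role.

The closest algorithmic results come from supervised learning. Shalev-Shwartz, Shamir and Sridharan [6] learn sigmoids agnostically with exponent $O(R\ln(R/\epsilon))$, which corresponds to two actions and uniform logging. Chandrasekaran et al. [7] treat intersections of many halfspaces with a margin by Gaussian smoothing and a change of measure; see also [8], and [9] for the noiseless case. We use that change of measure too. On its own, it gives an exponent quadratic in $R$.

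## 3 Signed Posteriors

A Bayesian policy averages hypotheses under a posterior. We allow the posterior density to be negative.

**Definition 1.** A *$(G,\epsilon)$-representation* consists of a prior, $P$, functions $\psi_\omega(x,a)\in[-1,1]$, and real functions $q_w(\omega)$. For all $\|w\|\le R$ and all $x$, they must satisfy
$$\mathbb E_{\omega\sim P}[q_w^2]\le G^2,\qquad \sum_a\Big|\mathbb E_{\omega\sim P}[q_w(\omega)\psi_\omega(x,a)]-\pi_w(a\mid x)\Big|\le\epsilon .$$

**Remark 1.** An ordinary posterior needs $\ln G=\Omega(R^2)$, whatever the prior. Take two actions, uniform logging, $d=\lfloor R^2/9\rfloor$, and logit differences $w_i\in\{\pm3\}$ on $d$ orthogonal contexts. Suppose posteriors $Q_w$ over hypotheses reproduce the action probabilities to within $0.04$. Then one draw from $Q_w$ reveals each sign with error at most $0.1$. By Fano's inequality, the average of $\mathrm{KL}(Q_w\|P)$ is at least $d/3$. Finally, $\ln\mathbb E_P[q_w^2]\ge\mathrm{KL}(Q_w\|P)$.

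### 3.1 Risk Bounds

Fix a $(G,\epsilon/2)$-representation with $G\ge1$, and let $\tau=\epsilon e^{-2R}/(2K)$. Draw $\omega_1,\dots,\omega_M$ from $P$, and define
$$g_\alpha(x,a)=\mathbb 1\{\pi_0(a\mid x)\ge\tau\}\sum_{j=1}^M\alpha_j\psi_{\omega_j}(x,a).$$
Let $\hat\alpha$ minimize, subject to $\|\alpha\|_1\le2G$,
$$\hat{\mathcal L}(\alpha)=\frac1n\sum_{i=1}^n\left[\frac{(1-r_i)\,|g_\alpha(x_i,a_i)|}{p_i}+\Big(1-\sum_ag_\alpha(x_i,a)\Big)_+\right].\tag{1}$$
This is a linear program, in the spirit of $L_1$ regression [10] with random features [11]. We return $\hat\pi(a\mid x)\propto|g_{\hat\alpha}(x,a)|$, or $\pi_0(\cdot\mid x)$ if all of these values vanish.

**Theorem 1.** *If $M\ge(KG/\epsilon)^2$ and $n\ge32\,G^2(K+1/\tau)^2\epsilon^{-2}\ln(2M)$, then $\mathbb E[\operatorname{Risk}(\hat\pi)]\le\mathrm{OPT}+6\epsilon$.*

*Proof.* Write $c_a=1-r(x,a)$. The expectation of (1) is
$$\mathcal L(\alpha)=\mathbb E\Big[\sum_ac_a|g_\alpha(x,a)|+\Big(1-\sum_ag_\alpha(x,a)\Big)_+\Big].$$
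Let $S=\sum_a|g_\alpha(x,a)|$. Normalizing $|g_\alpha|$ does not increase the first term if $S\ge1$, and increases it by at most $1-S$ otherwise. Hence $\operatorname{Risk}(\hat\pi)\le\mathcal L(\hat\alpha)$.

Let $w$ attain OPT, and set $\alpha_j^*=q_w(\omega_j)/M$. Since $\pi_w\le e^{2R}\pi_0$, the truncated actions have total probability at most $\epsilon/2$ under $\pi_w$. Thus, for every $x$,
$$\mathbb E\sum_a|g_{\alpha^*}(x,a)-\pi_w(a\mid x)|\le\epsilon+KG/\sqrt M\le2\epsilon .$$
It follows that $\mathbb E[\mathcal L(\alpha^*)]\le\mathrm{OPT}+4\epsilon$. By Chebyshev's inequality, $\alpha^*$ is infeasible with probability at most $1/M\le\epsilon$. On that event we use $\mathcal L(0)=1$. So the feasible minimum of $\mathcal L$ is at most $\mathrm{OPT}+5\epsilon$ in expectation.

The two terms of (1) are 1-Lipschitz functions of linear forms in $\alpha$, with coefficients bounded by $1/\tau$ and $K$, respectively. Symmetrization, contraction and the Rademacher bound for the $\ell_1$ ball give
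$$\mathbb E\sup_{\|\alpha\|_1\le2G}\big(\mathcal L(\alpha)-\hat{\mathcal L}(\alpha)\big)\le4G(K+1/\tau)\sqrt{2\ln(2M)/n}\le\epsilon .$$
Since $\hat\alpha$ minimizes $\hat{\mathcal L}$, the claim follows. ∎

## 4 Softmax Models

We now construct a representation with small $G$. We first approximate the softmax by a bounded function whose Fourier transform has small mass. Smoothing then removes the high frequencies, and the remaining frequencies can be represented cheaply under a Gaussian prior.

Throughout this section, let
$$L=\lceil\log_2(20K/\epsilon)\rceil,\qquad \eta=4^{-L},\qquad h=1/(16L^2).$$
Fix $x$. For $y\in\mathbb R^K$, let $\sigma_a(y)\propto\pi_0(a\mid x)e^{y_a}$. Then $\pi_w(\cdot\mid x)=\sigma(z)$, where $z_a=w\cdot\phi(x,a)$. Let $\zeta\in\mathbb R^K$ be any centered Gaussian vector whose coordinates have variance at most one.

### 4.1 Removing the Smoothing Bias

Gaussian noise turns a softmax into a mixed logit. London and Sandler bound the resulting bias by a multiple of the variance. Richardson extrapolation makes the bias exponentially small while keeping the variances polylogarithmic.

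**Lemma 1.** *For all $z$,*
$$\Big\|\sigma(z)-\sum_{j=1}^L(-1)^{j+1}\binom Lj\,\mathbb E\,\sigma\big(z+\sqrt{jh}\,\zeta\big)\Big\|_1\le2^{-L}.$$

*Proof.* We have $\partial_b\sigma_a=\sigma_a\mathbb 1\{a=b\}-\sigma_a\sigma_b$. So each partial derivative of order $l$ is a signed sum of monomials in $\sigma$ of degree at most $l+1$. Let $S_l$ be the sum of these monomials, without signs, over all $a$ and all $l$-tuples of indices. Differentiating one factor and summing over $b$ doubles a monomial. Hence $S_{l+1}\le2(l+1)S_l$ and $S_l\le2^ll!$.

Let $F(t)=\mathbb E\,\sigma(z+\sqrt t\zeta)$. Gaussian integration by parts gives $F'(t)=\frac12\sum_{b,c}\operatorname{Cov}(\zeta_b,\zeta_c)\,\mathbb E\,\partial_b\partial_c\sigma$. Iterating, $\|F^{(L)}\|_1\le2^L(2L)!\le(8L^2)^L$. The quantity to be bounded is an $L$th finite difference of $F$ with step $h$, so it is at most $(8L^2h)^L=2^{-L}$. ∎

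### 4.2 Approximating the Action Probabilities

As in [1], we draw independent standard Gumbel variables, $\gamma_a$. With $s_a=\ln\pi_0(a\mid x)+\gamma_a$, the maximizer of $s_a+y_a$ has distribution $\sigma(y)$. An action wins when no rival beats it, so we count rivals softly. With $U=2R+2$, let
$$f_{ab}(u)=\Big(\min\Big\{1,\ \frac{u+s_b-s_a}{\eta},\ U+1-|u|\Big\}\Big)_+,\qquad N_a(y)=\sum_b(\beta_b+\beta_b')\,f_{ab}(y_b-y_a).$$
The weights depend on the feature model.

- For joint features, $\beta_b=1$, $\beta_b'=0$ and $J=K$.
- For per-action features, let $j_0=\lceil e^4\ln(1/\eta)\rceil$. Set $\beta_b=1$ if $s_b$ is among the $\lfloor R^2\rfloor+j_0$ largest scores, and $\beta_b'=1$ if $\|w_b\|\ge1$. The other weights are zero, and $J=2\lfloor R^2\rfloor+j_0$.

In both cases, $0\le N_a\le J$. Moreover, $\beta$ depends only on $(x,\gamma)$, and $\beta'$ only on $w$.

We test whether $N_a=0$ with the Chebyshev approximation of AND [12]. Let $C_D$ be the Chebyshev polynomial of degree $D=\lceil\sqrt J\ln(2/\eta)\rceil$, and define
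$$T(u)=\frac{C_D(1+2(1-u)/J)}{C_D(1+2/J)},\qquad\Psi_a(y)=T(N_a(y)).$$

**Lemma 2.** *We have $|\Psi_a|\le1$ everywhere, and the following hold.*

*(a) For $\|w\|\le R$ and $t\le Lh$,*
$$\sum_a\big|\mathbb E_{\gamma,\zeta}\Psi_a(z+\sqrt t\zeta)-\mathbb E\,\sigma_a(z+\sqrt t\zeta)\big|\le6K\eta .$$

*(b) There are $m=O(\sqrt J\Lambda^2)$ and a random label, $\iota$, with an associated frequency $\nu_\iota\in\mathbb R^K$, such that*
$$\Psi_a(y)=e^m\,\mathbb E_\iota\big[c_\iota(x,a,\gamma)\,c'_\iota(w)\,e^{\mathrm i\nu_\iota\cdot y}\big],\qquad|c_\iota|,|c'_\iota|\le1 .$$
*The law of $(\iota,\nu_\iota)$ does not depend on $x$, $a$, $\gamma$ or $w$.*

The proof is in Appendix A.1.

### 4.3 Convex CRM for Softmax Models

The last ingredient represents a single frequency.

**Lemma 3.** *Let $\|u\|\le U_1$, $\|v\|\le U_2$, $s=U_1/U_2$ and $g\sim\mathcal N(0,sI)$. Then $e^{\mathrm iu\cdot v}=\mathbb E[q_u(g)\psi_g(v)]$, where $|\psi_g(v)|\le1$ and $\mathbb E[q_u^2]\le e^{2U_1U_2}$.*

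*Proof.* Take
$$q_u(g)=\exp\Big(\frac{sU_2^2}2+\frac{g\cdot u-\|u\|^2/2}s\Big),\qquad\psi_g(v)=\exp\Big(\mathrm ig\cdot v+\frac s2(\|v\|^2-U_2^2)\Big).$$
The second term in the exponent of $q_u$ shifts the mean of $g$ to $u$. The identity then follows from the Gaussian characteristic function. Further, $\mathbb E[q_u^2]=\exp(sU_2^2+\|u\|^2/s)$. ∎

The source of the fourth root is now visible. The Fourier mass is $e^m$ with $m\approx\sqrt K$. Smoothing damps a frequency $v$ by $e^{-t\|v\|^2/2}$, so only frequencies up to about $\sqrt m$ matter. By Lemma 3, these cost $e^{R\sqrt m}$.

**Theorem 2.** *For every logging policy and feature map, there is an $(e^{O(\kappa)},\epsilon/2)$-representation. Sampling from its prior and evaluating its basis functions take time polynomial in $d$, $K$, $R$ and $\Lambda$.*

The proof is in Appendix A.2. Since $K$, $1/\epsilon$ and $e^R$ are all $e^{O(\kappa)}$, Theorems 1 and 2, with $\epsilon$ rescaled, give our main upper bound.

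**Corollary 1.** *The program (1) uses $e^{O(\kappa)}$ logged examples and $\operatorname{poly}(d)\,e^{O(\kappa)}$ time, and returns a policy with expected risk at most $\mathrm{OPT}+\epsilon$.*

**Remark 2.** Multiclass classification is a special case, since bandit feedback can be simulated from labels. Scale a unit-norm linear classifier with margin $\rho$ by $R=\ln(K/\epsilon)/\rho$. Its softmax risk is then at most its margin error plus $\epsilon$. Thus, with one weight vector per class, Corollary 1 learns agnostically in time $\operatorname{poly}(d)\exp(O(\rho^{-1}\ln^4(K/\rho\epsilon)))$. Up to logarithmic factors, this is the exponent that [6] obtains for two classes.

## 5 When Policies Can Only Be Evaluated

Many CRM algorithms use the log only to estimate values and their derivatives. We model this access with an analogue of correlational statistical queries [13].

A *value query* is a function $u(x,a)\in[-1,1]$ for which $\sum_au(x,a)$ does not depend on $x$. It is answered with $\mathbb E\sum_au(x,a)r(x,a)$, up to an adversarial error bounded by a given *tolerance*. Any policy is a value query. So is any bounded partial derivative of a policy, after scaling, in any parametrization. The model therefore covers gradient methods for the objective in Section 2.1, and also for neural policies.

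**Proposition 1.** *With $d\,e^{O(\kappa)}$ non-adaptive value queries of tolerance $e^{-O(\kappa)}$, one can find, with probability $0.9$, a vector $w$ with $\operatorname{Risk}(\pi_w)\le\mathrm{OPT}+\epsilon$.*

The proof is in Appendix A.3. For the converse, let $k\ge20$ be an integer. Call $(K,R)$ *$k$-hard* if there is a joint feature map of dimension $O(R^2\ln K)$ for which both of the following hold under uniform logging.

1. Consider any randomized, adaptive algorithm that makes at most $2^{k/2}$ value queries of tolerance $2^{-k/2}$ and may output any policy. For some data distribution and some valid answers, its risk exceeds $\mathrm{OPT}+1/50$ with probability at least $0.9$.
2. Every $(G,1/100)$-representation has $G\ge2^k/60$. The same bound holds for the norm needed to approximate all $\pi_w$ to this accuracy with any kernel bounded by one.

**Theorem 3.** *There is a constant $c>0$ such that $(K,R)$ is $k$-hard whenever*
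$$20\le k\le\frac{c\,R\,\min\{K,R^2\}^{1/4}}{\ln^5(KR)} .$$
*Further, for each $\delta>0$ there are $c_\delta,C_\delta>0$ such that $(K,R)$ is $k$-hard whenever $K\ge R^{C_\delta}$ and $20\le k\le c_\delta(R/\ln K)^{2-\delta}$.*

For $K=2$, one action in the hard instance has zero features, so the bound also applies to per-action features.

The proof uses two lemmas. The first shows that an orthant is hard to approximate on a Euclidean ball.

**Lemma 4.** *Let $\varrho\ge2000$, $\ell=\lceil4\log_2\varrho\rceil$ and $1\le N\le\varrho^2/(4\ell^4)$. Suppose that, on the ball of radius $\varrho$ in $\mathbb R^N$, a polynomial $p$ satisfies:*

- *$-1/20\le p\le21/20$ everywhere;*
- *$p\ge19/20$ where $\max_iz_i\le0$;*
- *$p\le1/20$ where $\max_iz_i\ge1$.*

*Then $\deg p\ge\varrho N^{1/4}/(400\ell^2)$.*

The second converts a degree bound into a hard CRM problem.

**Lemma 5.** *Let $v_1,\dots,v_{K-1}\in\mathbb R^N$ be unit vectors, $|\theta_a|\le\varrho$, $b\varrho\ge1$ and*
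$$f(z)=\Big(1+\sum_{a=1}^{K-1}e^{b(v_a\cdot z-\theta_a)}\Big)^{-1}.$$
*Suppose no polynomial of degree at most $k$, where $k\ge20$, is uniformly within $1/30$ of $f$ on the ball of radius $\varrho$. Then $(K,R)$ is $k$-hard for all $R\ge7b\varrho$.*

The lemmas are proved in Appendices A.4 and A.5.

*Proof of Theorem 3.* Let $b=2\ln(100K)$, $\varrho=R/(7b)$ and $N=\min\{K-1,\lfloor\varrho^2/(4\ell^4)\rfloor\}$, with $\ell$ as in Lemma 4. If $c$ is small and the stated range of $k$ is nonempty, then $\varrho\ge2000$ and $N\ge1$.

Let the $v_a$ run through all coordinate vectors, with repetitions, and let $\theta_a=1/2$. Then $f\ge0.99$ where $\max_iz_i\le0$, and $f\le0.01$ where $\max_iz_i\ge1$. Any $1/30$-approximation to $f$ therefore satisfies the hypotheses of Lemma 4. Since $b,\ell=O(\ln KR)$, its degree is $\Omega(R\min\{K,R^2\}^{1/4}/\ln^{9/2}(KR))$. Lemma 5 gives the first claim.

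For the second claim we use a theorem of Sherstov [14, Corollary 1.3]. For every $\delta>0$ and every $N$, some CNF formula on $N$ variables, of width at most a constant $j_\delta$, cannot be approximated pointwise to error $1/3$ with degree below $\Omega(N^{1-\delta/2})$.

Take $b=\sqrt{j_\delta}\ln(100K)$, $N=\lfloor(R/7b)^2\rfloor$ and $\varrho=\sqrt N$. For $C_\delta$ large, the formula has at most $K-1$ distinct clauses, which we repeat as needed. A clause with $j$ literals has a unit vector $v$ with the following property on $\{\pm1\}^N$: $v\cdot z=\sqrt j$ if the clause is violated, and $v\cdot z\le\sqrt j-2/\sqrt j$ otherwise. With $\theta=\sqrt j-1/\sqrt j$, the function $f$ is within $0.01$ of the formula on the cube. Lemma 5 completes the proof. ∎

**Remark 3.** A similar fourth root appears in the quantum query complexity of circuits with few gates [15]. Lemma 4 is related in spirit to the $N^{3/4}$ degree bound for surjectivity [16], which also uses dual witnesses with controlled tails. Lemma 5 is a Gaussian counterpart of the pattern matrix method [17]. Earlier polynomial-based lower bounds for kernel methods on one halfspace appear in [18].

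## 6 Conclusion

Signed posteriors turn CRM near the logging policy into a linear program, with no loss in risk. With per-action weights, the number of actions affects the exponent only through logarithms. With joint features and $K\le R^2$, the exponent is $RK^{1/4}$, and neither a better kernel nor a better use of policy evaluations can improve it beyond logarithmic factors.

Two questions remain. Our bounds do not match when $K$ is a fixed power of $R$ above $R^2$. Also, Theorem 3 does not cover every algorithm that inspects the distribution of contexts. Such access is known to help when agnostically learning disjunctions [19], and it may help here.

## A Deferred Proofs

### A.1 Proof of Lemma 2

We have $C_D(1+2/J)\ge\frac12(1+2/\sqrt J)^D\ge\frac12e^{D/\sqrt J}\ge1/\eta$. Hence $T(0)=1$, $|T|\le1$ on $[0,J]$, and $|T|\le\eta$ on $[1,J]$. In particular, $|\Psi_a|\le1$.

**Part (a).** Let $y=z+\sqrt t\zeta$, and let $a^*$ maximize $s_a+y_a$. We exclude three events, each of probability at most $\eta$.

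The first is $\|\sqrt t\zeta\|_\infty>1$. Since $t\le1/(16L)$, its probability is at most $2Ke^{-8L}\le\eta$.

The second is that $a^*$ leads by less than $\eta$. Given $y$, action $a$ leads by at least $\eta$ with probability $\sigma_a(y-\eta e_a)\ge e^{-\eta}\sigma_a(y)$. Summing over $a$ gives the bound.

The third applies only to per-action features. Call $b$ *light* if $\|w_b\|<1$. The event is that at least $j_0$ other light actions have $s_b$ within $4$ of the largest light score. The variables $e^{-s_b}$ are independent exponentials, so we may view them as first arrivals of independent Poisson processes. Let $t_1$ be the first light arrival. The number of light arrivals in $(t_1,e^4t_1]$ is Poisson with mean $(e^4-1)E$, where $E$ is standard exponential. It is at least $j_0$ with probability $(1-e^{-4})^{j_0}\le\eta$.

Outside these events, we claim that $\beta_{a^*}+\beta'_{a^*}\ge1$. This is immediate unless the features are per-action and $a^*$ is light. In that case, every light action has $|y_b|\le2$, so $s_{a^*}$ is within $4$ of the largest light score. At most $\lfloor R^2\rfloor$ actions are not light. So $s_{a^*}$ has rank at most $\lfloor R^2\rfloor+j_0$, which proves the claim.

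Outside the three events we also have $|y_b-y_a|\le U$ for all $a,b$. Thus $N_{a^*}(y)=0$, while $N_a(y)\ge f_{aa^*}(y_{a^*}-y_a)=1$ for $a\ne a^*$. The vector $\Psi(y)$ is then within $K\eta$ of $e_{a^*}$ in $\ell_1$. It is always within $K+1$. Since $\mathbb E_\gamma[e_{a^*}]=\sigma(y)$, the total error is at most $K\eta+3\eta(K+1)\le6K\eta$.

**Part (b).** The function $f_{ab}$ is the positive part of a concave, piecewise linear function with slopes in $[-1,1/\eta]$. Its integral is at most $2(U+1)$, and its derivative has total variation at most $4/\eta$. Let $A=U+1+2/\eta$. The Fourier transform, normalized by $1/(2\pi)$, satisfies $\pi(1+\xi^2)|\hat f_{ab}(\xi)|\le A$. For a standard Cauchy variable $\xi$, Fourier inversion gives
$$f_{ab}(u)=A\,\mathbb E_\xi[c_{ab}(\xi)e^{\mathrm i\xi u}],\qquad|c_{ab}|\le1,$$
where $c_{ab}$ has a closed form.

Draw $b$ uniformly, and use a fair coin to select $\beta_b$ or $\beta_b'$. Then $N_a(y)$ is $2KA$ times the expectation of the selected weight multiplied by $c_{ab}(\xi)e^{\mathrm i\xi(y_b-y_a)}$.

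Write $T(u)=\sum_jT_ju^j$. The label $\iota$ consists of:

- a uniform action, $a'$;
- a degree, $j$, drawn with probability proportional to $|T_j|(2KA)^j$;
- $j$ independent copies of $(b,\text{coin},\xi)$.

Set $\nu_\iota=\sum_{l=1}^j\xi_l(e_{b_l}-e_{a'})$. Let $c'_\iota$ be the product of the selected $\beta'$ weights. Let $c_\iota$ be the product of $\mathbb 1\{a=a'\}$, the sign of $T_j$, the selected $\beta$ weights and the factors $c_{ab_l}(\xi_l)$. The identity then holds with $e^m=K\sum_j|T_j|(2KA)^j$.

The coefficients of $C_D$ have absolute sum at most $3^D$. Hence $e^m\le K(9KA)^D$, and $m=O(\sqrt J\Lambda^2)$. ∎

### A.2 Proof of Theorem 2

Say that a function of $(w,x,a)$ has *cost* $G$ if it equals $\mathbb E_P[q_w\psi(x,a)]$ for complex $q_w$ and $\psi$, with $|\psi|\le1$ and $\mathbb E|q_w|^2\le G^2$. Costs add under sums, since we can mix the priors in proportion to their costs. Taking the real part gives real $q_w$ and $\psi$, and at most doubles the cost.

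For each $t\in\{h,2h,\dots,Lh\}$, we will approximate $\mathbb E\,\sigma(z+\sqrt t\zeta)$ to $\ell_1$ error $8K\eta$, at cost $e^{O(\kappa)}$. This suffices. Indeed, Lemma 1 then gives total cost $2^{L+1}e^{O(\kappa)}=e^{O(\kappa)}$ and error at most
$$2^{-L}+2^L\cdot8K\eta\le9K2^{-L}\le\epsilon/2 .$$

**Joint features, $K>R^4$.** Take $\zeta_a=g'\cdot\phi(x,a)$ with $g'\sim\mathcal N(0,I)$. A change of measure gives
$$\mathbb E\,\sigma_a(z+\sqrt t\zeta)=\mathbb E_{g\sim\mathcal N(0,tI)}\big[e^{(g\cdot w-\|w\|^2/2)/t}\,\pi_g(a\mid x)\big].$$
The cost is $e^{R^2/(2t)}\le e^{8L^2R^2}$.

**Joint features, $K\le R^4$.** Use the same $\zeta$, and let $v_\iota(x)=\sum_b(\nu_\iota)_b\,\phi(x,b)$. By Lemma 2(b),
$$\mathbb E_{\gamma,\zeta}\Psi_a(z+\sqrt t\zeta)=e^m\,\mathbb E_{\gamma,\iota}\big[c_\iota\,c'_\iota\,e^{-t\|v_\iota(x)\|^2/2}\,e^{\mathrm iw\cdot v_\iota(x)}\big].$$
Let $B^2=2(m+\ln(1/\eta))/h$. Set the integrand to zero when $\|v_\iota(x)\|>B$. This changes the expression by at most $e^{m-hB^2/2}=\eta$.

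Apply Lemma 3 to the remaining terms, with $U_1=R$ and $U_2=B$. The prior is the joint law of $(\gamma,\iota,g)$. The damping factor and the cutoff do not depend on $w$, so we absorb them into $\psi$. The cost is $e^{m+RB}$, and
$$m+RB=O\big(\sqrt K\Lambda^2+RK^{1/4}\Lambda^2\big)=O(RK^{1/4}\Lambda^2).$$
With Lemma 2(a), the error is at most $7K\eta$.

**Per-action features.** Here $z=W\phi(x)$, and we take $\zeta\sim\mathcal N(0,I_K)$. We will replace the Gaussian noise by noise with a bounded spectrum.

Let $p$ be the density of $\mathcal N(0,t)$, and let $B^2=(2/h)\ln(2K^2/\eta^2)$. Restrict the Fourier transform of $\sqrt p$ to $[-B/2,B/2]$, and normalize in $L_2$ to obtain a real function, $f$. The squared Fourier transform of $\sqrt p$ is proportional to the density of $\mathcal N(0,1/(4t))$. Therefore
$$1-\langle f,\sqrt p\rangle^2\le2e^{-tB^2/2}\le(\eta/K)^2 .$$
By Cauchy–Schwarz, the total variation distance between the densities $f^2$ and $p$ is at most $\frac12\|f-\sqrt p\|_2\|f+\sqrt p\|_2\le\eta/K$. The characteristic function, $\chi$, of $f^2$ vanishes outside $[-B,B]$.

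Let $u_1,\dots,u_K$ be an orthonormal eigenbasis of $WW^\top$, with eigenvalues $\lambda_j$. In this basis, replace the coordinates of $\sqrt t\zeta$ with independent draws from $f^2$. Since $|\Psi_a|\le1$, its expectation changes by at most $2\eta$. It becomes
$$e^m\,\mathbb E_{\gamma,\iota}\Big[c_\iota\,c'_\iota\prod_j\chi(\nu_\iota\cdot u_j)\;e^{\mathrm i(W^\top\nu_\iota)\cdot\phi(x)}\Big].$$
The product has modulus at most one and does not depend on $x$, so we absorb it into $q_w$. Whenever it is nonzero,
$$\|W^\top\nu_\iota\|^2=\sum_j\lambda_j(\nu_\iota\cdot u_j)^2\le R^2B^2 .$$
Lemma 3, with $U_1=RB$ and $U_2=1$, gives cost $e^{m+RB}$. We have $J=O(R^2+\Lambda)$ and $B=O(\Lambda^{3/2})$, so $m+RB=O(R\Lambda^3)$. The error is at most $8K\eta$.

In each case the prior consists of explicit discrete, Gumbel, Cauchy and Gaussian variables, and $\psi$ has a closed form. The learner never needs to evaluate $q_w$ in (1). ∎

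### A.3 Proof of Proposition 1

Use the representation of Theorem 2, and fix a reference action, $1$. Define
$$Y(\omega)=\sum_{a\ne1}\mathbb E\big[\psi_\omega(x,a)\,(r(x,a)-r(x,1))\big].$$
Each summand is a value query, and $|Y|\le K$. With tolerance $\epsilon/(KG)$, we learn $Y(\omega)$ to within $\epsilon/G$. Moreover, $\mathbb E_P[q_wY]$ is within $\epsilon/2$ of the expected reward of $\pi_w$ minus that of action $1$.

Fix $w$, and draw a block of $\lceil(10KG/\epsilon)^2\rceil$ samples from $P$. By Chebyshev's inequality, with probability at least $0.98$, the average of $q_wY$ is within $\epsilon$ of its mean and the average of $|q_w|$ is at most $2G$. The block's estimate then has error at most $3.5\epsilon$, whatever the answers.

With probability $0.9$, the median over $O(d\ln(R/\epsilon))$ blocks has this accuracy at every point of an $\epsilon$-net of the ball. The same queries serve all points. The risk is 2-Lipschitz in $w$, so the best point of the net has excess risk at most $9\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

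### A.4 Proof of Lemma 4

Let $k=\deg p\ge1$ and $D=\lfloor\varrho^2/(800\ell^4k)\rfloor$. If $D=0$, the claim follows from $\varrho\ge2\ell^2\sqrt N$. So assume $1\le D\le\varrho^2$.

We first construct two distributions on $\mathbb R$ whose moments of order below $D$ agree. One lies almost entirely in $(-\infty,0]$, and the other has constant mass at $1$.

Lagrange interpolation at the $\ell+1$ Chebyshev extrema of $[-\ell^2,0]$ gives a signed measure, $\omega_0$, that evaluates polynomials of degree at most $\ell$ at the point $1$. Its total variation is $C_\ell(1+2/\ell^2)\le\cosh2<4$. Let $\omega_1=\delta_1-\omega_0$. Then $\omega_1$ annihilates these polynomials, and $2\le\|\omega_1\|<5$.

We raise the number of vanishing moments with a very small correction. Let $s^2=\ell^4D$, and let $H_j$ be the orthonormal Hermite polynomials. We have $H_j'=\sqrt j\,H_{j-1}$ and $|H_j(0)|\le1$. So the $i$th Taylor coefficient of $H_j$ is at most $j^{i/2}/i!$ in absolute value. For $j<D$, we have $\sqrt j\,|z|/s\le1$ on the support of $\omega_1$. Hence
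$$a_j:=\int H_j(z/s)\,d\omega_1\quad\text{satisfies}\quad|a_j|\le5\sum_{i>\ell}\frac1{i!}\le2^{-\ell}.$$

Let $\omega_2$ have density $\sum_{j<D}a_jH_j(z/s)$ with respect to $\mathcal N(0,s^2)$. Then $\omega=\omega_1-\omega_2$ annihilates all polynomials of degree below $D$. With $\lambda=1/(8s^2)$, Cauchy–Schwarz gives
$$\int e^{\lambda z^2}d|\omega_2|\le2^{1/4}\sqrt D\,2^{-\ell}\le\frac2{\varrho^3}\le\frac1{1000N}.\tag{2}$$

The positive and negative parts of $\omega$ have equal mass, which lies in $[1,3]$. Normalize them to obtain $\mu_1$ and $\mu_0$, respectively. Their moments of order below $D$ agree, and
$$\mu_1(\{1\})\ge\tfrac13,\qquad\mu_0((0,\infty))\le\tfrac1{1000N}.$$

For $t\in[0,1]$, let $\mu_t=(1-t)\mu_0+t\mu_1$ and $F(t)=\int p\,d\mu_t^{\otimes N}$. A monomial of $p$ has at most $k/D$ exponents of size $D$ or more. Therefore $F$ is a polynomial in $t$ of degree at most $k/D$.

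Next we show that points outside the ball are negligible. By (2) and the assumption on $N$,
$$\int e^{\lambda\|z\|^2}d\mu_t^{\otimes N}\le\Big(e^{\lambda\ell^4}+\frac1{1000N}\Big)^N\le2e^{\lambda\varrho^2/4}.$$
Apply Chebyshev's extremal inequality along lines through the origin. For $\|z\|\ge\varrho$, it gives $|p(z)|\le2(2\|z\|/\varrho)^k\le2e^{k\|z\|^2/\varrho^2}$. Since $\lambda\varrho^2\ge100k$,
$$\int_{\|z\|>\varrho}(2+|p|)\,d\mu_t^{\otimes N}\le4e^{k-\lambda\varrho^2}\cdot2e^{\lambda\varrho^2/4}\le8e^{-74}.$$

It follows that $|F|\le2$ on $[0,1]$ and $F(0)\ge0.94$. At $t=1/N$, some coordinate equals $1$ with probability at least $1-e^{-1/3}$, so $F(1/N)\le0.77$. Markov's inequality for derivatives gives $|F'|\le4(k/D)^2$ on $[0,1]$. Hence $N/6\le4(k/D)^2$, and $k\ge D\sqrt N/5$.

Finally, $D\ge\varrho^2/(1600\ell^4k)$, so $k^2\ge\varrho^2\sqrt N/(8000\ell^4)$. ∎

### A.5 Proof of Lemma 5

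By the Hahn–Banach and Riesz theorems, there is a signed measure, $\mu$, on the ball with three properties. It has total variation one, it annihilates polynomials of degree at most $k$, and $\int f\,d\mu\ge1/30$.

**The instances.** Number the actions $0,\dots,K-1$. Let $d=\lceil Cb^2\varrho^2\ln(2K)\rceil$ for a large constant $C$. Each $g\in\mathbb R^d$ defines an instance as follows.

Draw $z\sim|\mu|$. Let $Y\in\{\pm1\}$ be the sign of $\mu$ at $z$, and let $\rho=z/(2\varrho)$. The context is an $N\times d$ matrix, $X$, with independent columns
$$X_i\sim\mathcal N(g_i\rho,\ I-\rho\rho^\top).$$
Action $0$ earns $(1+Y)/2$, and every other action earns $(1-Y)/2$. The features are $\phi(X,0)=0$ and
$$\phi(X,a)=\Big(\frac{X^\top v_a}{3\sqrt d},\ -\frac{\theta_a}{2\varrho}\Big),$$
rescaled to unit norm if they are longer.

For a bounded function $u(X)$, let $A_u(g)=\mathbb E_g[Yu(X)]$. We have $\mathbb E[Y]=\int d\mu=0$. So a value query with $\sum_au(X,a)=c$ has true value $c/2+A_{u(\cdot,0)}(g)$.

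**Queries carry little information.** We claim that, with both norms taken under standard Gaussian measure,
$$\|A_u\|_2\le2^{-k}\|u\|_2.\tag{3}$$
Let $g\sim\mathcal N(0,I)$, and let $F(g)$ have unit $L_2$ norm. For fixed $\rho$, the matrix $X$ is standard Gaussian, and $g=X^\top\rho+\sqrt{1-\|\rho\|^2}\,g'$ for an independent standard Gaussian $g'$. Expand $F=\sum_jF_j$ by Hermite degree. By Mehler's formula,
$$\mathbb E[F(g)A_u(g)]=\int\sum_j\mathbb E_X\Big[u(X)\,\|\rho\|^jF_j\big(X^\top\rho/\|\rho\|\big)\Big]\,d\mu(z).$$
A Hermite polynomial contains only powers with the same parity as its degree. So the $j$th term is a polynomial of degree $j$ in $\rho$, and the terms with $j\le k$ integrate to zero.

Since $\|\rho\|\le1/2$, orthogonality and Cauchy–Schwarz bound the sum of the remaining terms by $2^{-k-1}\|u\|_2$. Taking the supremum over $F$ proves (3).

**A good comparator exists.** Call $g$ *typical* if $\big|\|g\|^2/d-1\big|\le15/\sqrt d$. By Chebyshev's inequality, this has probability at least $0.99$. For typical $g$, let
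$$w_g=\big(6b\varrho\,g/\sqrt d,\ 2b\varrho\big),\qquad\text{so that }\|w_g\|\le7b\varrho\le R .$$
Before any rescaling,
$$w_g\cdot\phi(X,a)=b\,(v_a\cdot z)\,\frac{\|g\|^2}d-b\theta_a+Z_a,$$
where, given $z$, each $Z_a$ is a centered Gaussian with variance at most $4b^2\varrho^2\|g\|^2/d^2$.

For $C$ large, Gaussian concentration and a union bound show that the following both hold with probability $0.999$. First, $\|X^\top v_a\|\le2.1\sqrt d$ for all $a$, so no feature is rescaled. Second, every logit is within $0.001$ of $b(v_a\cdot z-\theta_a)$. On this event, $|\pi_{w_g}(0\mid X)-f(z)|\le0.001$. Therefore
$$A_{\pi_{w_g}(0\mid\cdot)}(g)\ge\tfrac1{30}-0.002\ge0.03,\tag{4}$$
and $\mathrm{OPT}\le0.47$.

**Value queries.** Fix the algorithm's randomness, and simulate it with the answer $c/2$ to each query. Its queries and its output are then independent of $g$. By (3) and Markov's inequality, each of them has $|A(g)|>2^{-k/2}$ with probability at most $2^{-k}$.

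Since $k\ge20$, a union bound shows that the following hold together with probability at least $0.98$: $g$ is typical, all simulated answers are valid, and the output has risk at least $1/2-2^{-10}$. Consider the oracle that answers $c/2$ whenever this is valid, and truthfully otherwise. Averaging over the algorithm's randomness and then fixing $g$ proves the first property.

**Representations.** Given a $(G,1/100)$-representation, (4) implies that every typical $g$ satisfies
$$0.02\le\mathbb E_P\big[q_{w_g}A_{\psi_\omega(\cdot,0)}(g)\big]\le G\,\big(\mathbb E_P\,A_{\psi_\omega(\cdot,0)}(g)^2\big)^{1/2}.$$
Square, average over $g$ and apply (3). This gives $0.99\,(0.02)^2\le G^24^{-k}$, so $G\ge2^k/60$. For a kernel bounded by one, the same argument applies after summing the square of (3) over the coordinates of its feature map. ∎
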